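\documentclass[twocolumn,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\Cfr}{C_{\mathrm{fr}}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\br}{\mathrm{b}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qd}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Phase noise caps the advantage of optical trade-off coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a pure-loss optical channel, a trade-off code sends bits and qubits in the same pulses, and its advantage over time-sharing grows without bound with the photon budget. We prove that arbitrarily weak phase noise stops this growth, whatever code is used. Fix a transmissivity $\eta\in(1/2,1)$ and give each mode an independent Gaussian phase shift of standard deviation $0<\sigma\le1$. If the quantum capacity is positive, then the classical rate exceeds that of time-sharing by at most $\ln\sigma^{-2}$ plus a term that does not depend on the photon budget and stays bounded as $\sigma\to0$. For weak noise and a large budget, we also determine the trade-off curve to within a number of bits depending only on $\eta$, under an explicit condition that mainly excludes quantum rates very close to capacity. This yields a rule of thumb for allocating photons, and it shows that weak phase noise lowers the quantum capacity by $\Theta(\sigma\sqrt{\ln(1/\sigma)})$. The same results hold for public and private classical communication against an eavesdropper who holds the whole environment.
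\end{abstract}
\maketitle

A lossy optical link that carries qubits often has photons to spare. The quantum capacity of a pure-loss channel of transmissivity $\eta>1/2$ saturates at $Q_0\equiv\ln[\eta/(1-\eta)]$ \cite{WPG}, while its classical capacity grows as the logarithm of the mean photon number $N$ \cite{GGL}. Wilde, Hayden, and Guha \cite{WHG,WHGlong} put the spare photons to use by applying trade-off coding \cite{DS,WHq,WHp} to displaced two-mode squeezed states. Their codes send quantum data at a rate near $Q_0$ together with classical data at a rate near $\ln N$, which is almost twice what time-sharing allows. They proved the codes optimal for $\eta\ge1/2$ subject to an entropy conjecture, and that conjecture follows from the recent proof of the entropy photon-number inequality \cite{EPnI}. On this channel, then, the only way to enlarge the gain is to raise the power.

How far that can be taken depends on the stability of the optical phase, because a small random rotation moves a bright pulse a long way. The effect is known to limit particular protocols that superpose key distribution on classical modulation \cite{Qi}, but those analyses leave open whether a better code could avoid it. A general answer requires converse bounds for the bosonic loss-dephasing channel, which is not degradable \cite{Leviant} and whose capacities are unknown. Mele \textit{et al.} showed that strong dephasing makes it antidegradable, and they posed the problem of approximating its capacities \cite{Mele}. For weak dephasing, the upper bounds that we know of come from ignoring one of the two noises \cite{Leviant,LW}, and they do not distinguish the channel from pure loss.

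In this letter, we show that no code avoids the effect, including codes that are non-Gaussian and entangled across channel uses. Quantum data can travel only in pulses of $O(\sigma^{-2})$ photons, so brighter pulses help only through time-sharing. For weak noise, we match our converse to within an additive constant by time-sharing a suitably dimmed code of Ref.~\cite{WHG} with a bright classical code. The appendices contain the proofs, which do not use Ref.~\cite{EPnI}.

\textit{Trading bits and qubits under phase noise}---Throughout, $\eta\in(1/2,1)$ is fixed, $\gamma\equiv(1-\eta)/\eta$, and $0<\sigma\le1$. The symbols $K$ and $c$ denote positive constants that depend only on $\eta$ and may change between occurrences. Rates are in nats per mode, $H$ is the von Neumann entropy, and $g(x)\equiv(x+1)\ln(x+1)-x\ln x$.

The channel $\Nc_\sigma$ consists of pure loss followed by a rotation $e^{i\theta\hat n}$. The angle $\theta$ is a centered Gaussian of variance $\sigma^2$, drawn afresh for each mode and unknown to both parties. The loss and the rotation commute. An isometric extension is
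\begin{equation}
|n\rangle\mapsto\sum_{l+k=n}\sqrt{b_n(l)}\,|l\rangle^B|k\rangle^E|\sigma l)^F,
\label{dil}
\end{equation}
where $b_n(l)\equiv\binom nl\eta^l(1-\eta)^{n-l}$ and $|\alpha)$ denotes a coherent state. The receiver obtains $B$, and the environment obtains $EF$.

For an ensemble $\{p(x,y),\rho_{xy}\}$ on $m$ modes with finite mean photon number, define
\begin{align}
\chi&\equiv I(X;B^m)/m,\nonumber\\
J&\equiv[I(Y;B^m|X)-I(Y;E^mF^m|X)]/m\nonumber\\
&=[\Ex I_c(\rho_x)-\Ex I_c(\rho_{xy})]/m.
\label{chiJ}
\end{align}
Here $\rho_x\equiv\sum_yp(y|x)\rho_{xy}$, and $I_c\equiv H(B^m)-H(E^mF^m)$ is the coherent information. We call the ensemble \emph{pure} if every $\rho_{xy}$ is pure, so that $I_c(\rho_{xy})=0$. The achievable pairs $(C,Q)$ of classical and quantum rates form the closure of the union of the rectangles $[0,\chi]\times[0,J]$, taken over all $m$ and all pure ensembles with at most $N$ photons per mode on average \cite{DS,WHq,WHGlong}.

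Let $C(N)$ and $Q(N)$ be the classical and quantum capacities at budget $N$, and let $Q_*\equiv\sup_NQ(N)\le Q_0$. Set
\[
\Lambda\equiv\tfrac12\max\{0,\ln(\sigma^2N)\},\qquad \Ccl\equiv\ln N-\Lambda .
\]
The proofs show that $|C(N)-\Ccl|\le K$ for $N\ge1$. This halving of the growth rate at high power is familiar for phase-noise channels \cite{Lapidoth,Fanizza}. Our first result concerns what happens between the two capacities.

\begin{theorem}\label{cap}
Suppose that $Q_*>0$. If $N\ge\sigma^{-2}$, then every achievable pair satisfies
\begin{equation}
C\le\ln\sigma^{-2}+(1-Q/Q_*)\Lambda+K/Q_* .
\label{cap1}
\end{equation}
For every $N>0$, every achievable pair satisfies
\begin{equation}
C\le[1-Q/Q(N)]\,C(N)+\ln\sigma^{-2}+K/Q_* .
\label{cap2}
\end{equation}
\end{theorem}

The first term in (\ref{cap2}) is the time-sharing rate. Thus the advantage of trade-off coding is bounded uniformly in $N$, whereas for pure loss it reaches $\ln N-O(\ln\ln N)$. The comparison is with time-sharing between the best possible codes, even though their rates are unknown.

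\textit{A rule of thumb for a noisy phase}---For $0<\delta\le1/2$, define
\[
\Cfr(\delta)\equiv\ln\left(\delta\,\min\left\{N,\frac{\delta}{\sigma^2\ln(1/\delta)}\right\}\right).
\]
Up to a constant, this is the classical rate that a dimmed code carries for free alongside quantum data at rate $Q_0-\delta$.

\begin{theorem}\label{curve}
Let $0<Q<Q_0$, $q\equiv Q/Q_0$, and $\delta\equiv\min\{Q_0-Q,1/\Lambda,1/2\}$. If $N\ge1$ and $\sigma\le\delta$, then every achievable pair $(C,Q)$ satisfies
\begin{equation}
C\le q\,\Cfr(\delta)+(1-q)\,\Ccl+K.
\label{main}
\end{equation}
There is a constant $K_0(\eta)$ such that, whenever $\Cfr(\delta)\ge K_0$, those two hypotheses hold and the classical rate $q\Cfr(\delta)+(1-q)\Ccl-K$ is achievable together with $Q$.
\end{theorem}

For weak noise, the condition $\Cfr(\delta)\ge K_0$ asks that $\delta$ exceed constant multiples of $1/N$ and $\sigma\sqrt{\ln(1/\sigma)}$. It excludes quantum rates that are this close to $Q_0$, as well as budgets that are nearly exponential in $1/\sigma$ or larger.

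Suppose that we want to come within $\epsilon\le\min\{1/\Lambda,1/2\}$ of $Q_0$, with $\Cfr(\epsilon)\ge K_0$. The theorem then says that the best classical rate is $\Cfr(\epsilon)\pm K$. The rule of Ref.~\cite{WHG} gives about $1/\epsilon$ photons to the quantum part of the code and all the others to the classical part. With phase noise, it needs a second clause: \textit{keep the total near $\epsilon/[\sigma^2\ln(1/\epsilon)]$ photons per pulse, even if more are available.} Theorem~\ref{curve} also shows that (\ref{cap2}) is tight to leading order. At $N=\sigma^{-2}$ and $\epsilon=1/\ln(1/\sigma)$, the advantage over time-sharing is $\ln\sigma^{-2}-O(\ln\ln(1/\sigma))$.

A convenient summary of the trade-off is the gain $\Gamma\equiv\max[C/C(N)+Q/Q(N)]$ over achievable pairs. Time-sharing gives $1$, and no code gives more than $2$.

\begin{corollary}\label{gain}
For fixed $\sigma$ with $Q_*>0$, we have $\Gamma=1+O(1/\ln N)$ as $N\to\infty$. If $N=\sigma^{-2a}$ with $a>0$ fixed and $\sigma\to0$, then $\Gamma\to\min\{2,\,1+2/(1+a)\}$.
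\end{corollary}

\textit{Trading public and private bits}---Now let the sender transmit a public message at rate $R$ and a private message at rate $P$. The private message must be hidden from an eavesdropper who holds $EF$ and knows the public one. The achievable region is again given by the rectangles $[0,\chi]\times[0,J]$, but mixed ensembles are allowed \cite{WHp,WHGlong}. Since $\Nc_\sigma$ is not degradable, this region need not equal the previous one. Even so, \emph{Theorems~\ref{cap} and \ref{curve} and Corollary~\ref{gain} hold with $C,Q,Q(N),Q_*$ replaced by $R,P,P(N),P_*$}, where $P(N)$ is the private capacity and $P_*\equiv\sup_NP(N)$. We prove the two versions together. They also determine the order of the loss in each capacity.

\begin{corollary}\label{drop}
For all sufficiently small $\sigma$,
\[
c\,\sigma\sqrt{\ln\tfrac1\sigma}\le Q_0-P_*\le Q_0-Q_*\le K\sigma\sqrt{\ln\tfrac1\sigma}.
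\]
\end{corollary}

\textit{Discussion}---The cap requires both kinds of noise. Under loss alone, displacing a quantum code does not change its performance, so the displacement can carry classical data. Under dephasing alone, a shift in photon number plays the same role. When both act on a pulse of $n$ photons, the environment learns the photon number to within about $1/\sigma$ and the phase to within about $1/\sqrt n$. For $n\gg\sigma^{-2}$, these two measurements leave almost no entanglement.

The upper bounds (\ref{cap1}) and (\ref{main}) extend in two directions. First, they hold for any Gaussian phase process with covariance matrix at least $\sigma^2I$, since a receiver of $\Nc_\sigma$ could add the missing noise. (Here $Q_*$ still refers to $\Nc_\sigma$.) Laser phase diffusion with increments of variance $4\sigma^2$ is an example. Second, suppose that entanglement is generated at a net rate $E$ of either sign. The three-resource region obeys $Q+E\le J$ and $C+Q+E\le\chi+J$ \cite{WHq}, and qubits can carry bits. Hence the bounds hold with $Q+E$ in place of $Q$ whenever $Q+E>0$ and $C\ge0$.

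\textit{Conclusion}---Phase stability limits how much classical data can share pulses with quantum or private data, at any power. In the range of Theorem~\ref{curve}, displaced squeezed states and time-sharing come within a constant of every possible code. We have not optimized that constant, and the leading coefficient in Corollary~\ref{drop} remains to be found.

\appendix

\section{Achievable rates}

Finite mean photon number makes all the von Neumann entropies below finite. We use that $g$ is concave, that $g(x)$ is the largest entropy at mean photon number $x$, and that $0\le g(x)-\ln x-1\le1/x$.

\begin{lemma}\label{cost}
Let $A$ purify a $d$-mode input with mean photon number $dM$. Let $f(v)$ be either $H(AB^d)$ or $H(B^d)$ at the output of $\Nc_{\sqrt v}^{\otimes d}$. For every integer $j\ge1$,
\[
0\le f(\sigma^2)-f(\sigma^2-\sigma^2/j)\le(d/j)\,g(\sigma^2M/\gamma).
\]
\end{lemma}

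\pf The increment $f(v+h)-f(v)$ is the Holevo information about additional Gaussian rotations of variance $h$. It is nonnegative. By data processing, it does not increase when $v$ increases or when $A$ is discarded. It therefore suffices to treat $j=1$ and $f=H(AB^d)$. In that case (\ref{dil}) gives
\[
f(\sigma^2)-f(0)=H(F^d|E^d)\le\sum_iH(F_i|k_i),
\]
where $k_i$ is the photon count of $E_i$. Displace $F_i$ by $-\sigma k_i/\gamma$. Since $l-k/\gamma=(l-\eta n)/(1-\eta)$, its mean photon number becomes $\sigma^2\Ex n_i/\gamma$. Concavity of $g$ finishes the proof. \qd

The ensemble of Ref.~\cite{WHG} consists of Gaussian displacements of a thermal state with $s$ photons, and its average is a thermal state with $M\ge s$ photons. Dephasing leaves the average unchanged. Lemma~\ref{cost} therefore gives
\begin{align}
\chi&\ge g(\eta M)-g(\eta s)-g(\sigma^2M/\gamma),\nonumber\\
J&\ge g(\eta s)-g((1-\eta)s)-g(\sigma^2M/\gamma)\nonumber\\
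&\ge Q_0-K/s-g(\sigma^2M/\gamma).
\label{ach}
\end{align}

For the bright classical code, take $s=0$ and $M=N$. A dephased coherent state $|\alpha)$ has the same entropy as its system $F$, whose quadrature variances are $1/2$ and $1/2+2\sigma^2|\alpha|^2$. The Gaussian state with these variances has entropy at most $g(\sigma|\alpha|)$. Hence, for $N\ge1$,
\begin{equation}
C(N)\ge g(\eta N)-g(\sigma\sqrt{\eta N})\ge\Ccl-K.
\label{cl}
\end{equation}

Put $W(\delta)\equiv\Ccl-\Cfr(\delta)$. Because $\Ccl=\ln\min\{N,\sigma^{-2}\}+\Lambda$, we have
\begin{equation}
\Lambda\le W(\delta)\le\Lambda+3\ln(1/\delta).
\label{W}
\end{equation}

\noindent\textbf{Achievability in Theorem~\ref{curve}.} Take $s=K/\delta$ and $M=c\min\{N,\delta/[\sigma^2\ln(1/\delta)]\}$, with $K$ large and $c$ small. If $K_0$ is large enough, then $s\le M$, $N\ge1$, and $\sigma\le\delta$. By (\ref{ach}), $J\ge Q_0-\delta$ and $\chi\ge\Cfr(\delta)-K$. Use this code for a fraction $Q/(Q_0-\delta)\le\min\{1,q+\delta/Q_0\}$ of the time, and the code in (\ref{cl}) otherwise. The quantum rate is at least $Q$, and the classical rate is at least $\Ccl-(q+\delta/Q_0)W(\delta)-K$. Finally, $\delta W(\delta)\le K$ by (\ref{W}). Qubits can carry private bits, so the private version follows. \qd

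\section{A degradable extension}

Let $\psi(y)\equiv y\ln(e/y)$ for $0\le y\le1$, and let $\psi(y)\equiv1$ for $y>1$. In expectations, $n$ and $l$ denote the input and output photon numbers of a uniformly chosen mode.

\begin{lemma}\label{deficit}
Every ensemble satisfies
\[
Q_0-J\ge c\,\Ex\psi(\sigma^2n)-K\sigma .
\]
\end{lemma}

We use the method of degradable extensions, introduced by Smith and Smolin \cite{SS} and applied to Gaussian channels in Ref.~\cite{FKG}. For a degradable channel, the coherent information is nonnegative, concave, and subadditive over modes \cite{DS,WQ}.

\medskip
\pf \emph{Step 1: reduction to one mode.} In (\ref{dil}), give the receiver an extra system $F'$ in the state $|\sigma k)$. Discarding $F'$ recovers $\Nc_\sigma$, so this does not decrease $J$.

The extended channel is degradable. Let the receiver split $B$ on a beamsplitter of transmissivity $\gamma$, sending $k'$ photons to a mode $E'$ and the other $h$ photons to a second mode. Let him then displace $F'$ by $\sigma h$. The amplitude of $(k',k,h)$ is the square root of a trinomial probability with parameters $(1-\eta,1-\eta,2\eta-1)$. The systems $F'$ and $F$ hold $|\sigma(k+h))$ and $|\sigma(k'+h))$. The output is thus symmetric under $E'F'\leftrightarrow EF$.

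By (\ref{chiJ}), it is now enough to prove the claimed bound for the coherent information $\tilde I_c$ of one use of the extension. By concavity and phase covariance, we may take the input diagonal in the Fock basis. Displacements controlled by $l$ and by $k$ then turn both $F'$ and $F$ into $|\sigma n)$. So
\[
\tilde I_c=H(lF)-H(kF),
\]
where, for the rest of this proof, $F$ holds $|\sigma n)$.

Only the laws of $(n,l)$ and $(n,k)$ matter here. We may therefore recouple the variables so that $n\to l\to k$ is a Markov chain with $k\sim\mathrm{Bin}(l,\gamma)$. Then $\tilde I_c=H(l|kF)-H(k|l)$. The negative binomial law $\pi_k(l)\equiv\binom lk\gamma^{k+1}(1-\gamma)^{l-k}$ equals $\gamma\Pr(k|l)$, and hence
\begin{equation}
Q_0-\tilde I_c=\Ex D_k,\quad D_k\equiv D(\rho_{lF|k}\|\pi_k\otimes\rho_{F|k}).
\label{Dk}
\end{equation}
This law has mean $\mu_k=(k+1)/\gamma-1$ and variance $(k+1)(1-\gamma)/\gamma^2$.

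\emph{Step 2: a bound for fixed $k$.} Let $y_0\le1/e$ be a constant chosen later, and put $\nu\equiv\min\{\sigma^2(k+1),y_0\}$. The constants in this step do not depend on $y_0$. Define
\[
\alpha\equiv\sqrt{\tfrac{\nu}{k+1}}\Big(n-\frac{\mu_k}\eta\Big),\qquad
\alpha_l\equiv\sqrt{\tfrac{\nu}{k+1}}\,\frac{l-\mu_k}\eta .
\]
Displace and attenuate $F$ so that it holds $|\alpha)$. This does not increase $D_k$. Let $\tau_l$ be the thermal state with $\nu$ photons displaced by $\alpha_l$, and let $\tau\equiv\sum_l\pi_k(l)\tau_l$. Monotonicity of relative entropy gives
\[
D\Big(\rho_{lF|k}\Big\|\sum_l\pi_k(l)|l\rangle\langle l|\otimes\tau_l\Big)\ge D(\rho_{F|k}\|\tau),
\]
which rearranges to
\begin{equation}
D_k\ge\Ex\big[(\alpha|\ln\tau_l|\alpha)-(\alpha|\ln\tau|\alpha)\,\big|\,k\big].
\label{tan}
\end{equation}
The first term equals $-\ln(1+\nu)-(\alpha-\alpha_l)^2\ln(1+1/\nu)$.

For the second term, note that $\tau$ is a mixture of coherent states $|\alpha')$ with $\Ex\alpha'=0$ and $\Ex|\alpha'|^2\le K\nu$. Let $\Pi\equiv I-|0\rangle\langle0|$. Then $\operatorname{Tr}\Pi\tau\le K\nu$. Also $\|\Pi\tau|0\rangle\|\le K\nu$, because $\Pi|\alpha')(\alpha'|0\rangle$ differs from $\alpha'|1\rangle$ by at most $K|\alpha'|^2$ in norm. Thus $\tau\le|0\rangle\langle0|+K_1\nu I$ for a constant $K_1\ge1$. Operator monotonicity of the logarithm gives
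\[
-(\alpha|\ln\tau|\alpha)\ge-K_1\nu+(1-e^{-\alpha^2})\ln\frac1{K_1\nu}.
\]
Insert this into (\ref{tan}) and use $\alpha^2-\alpha^4\le1-e^{-\alpha^2}\le\alpha^2$. We obtain $D_k\ge\nu\ln(1/\nu)\,\Ex[\Xi|k]$, where
\begin{gather*}
\Xi\equiv\Theta-\Theta'-y_0\Theta^2-\frac{K(1+\Theta+\Theta')}{\ln(1/y_0)},\\
\Theta\equiv\frac{(n-\mu_k/\eta)^2}{k+1},\qquad\Theta'\equiv\frac{(n-l/\eta)^2}{k+1}.
\end{gather*}

\emph{Step 3: averaging for fixed $n$.} Given $n$, we have $l\sim\mathrm{Bin}(n,\eta)$ and $k\sim\mathrm{Bin}(n,1-\eta)$. Their centered moments of order $2i$ are $O(n^i)$, and $\Ex(k+1)^{-i}=O((n+1)^{-i})$. So each moment of $\Theta$ and $\Theta'$ is bounded uniformly in $n$, and as $n\to\infty$,
\[
\Ex[\Theta-\Theta'|n]\to\frac\eta{(1-\eta)^2}-\frac1\eta>0 .
\]
Choose $y_0$ so small that $\liminf_n\Ex[\Xi|n]>0$.

Write $\nu\ln(1/\nu)=\phi(\sigma^2(k+1))$. The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$. Hence $\phi(\kappa y)/\phi(y)$ lies between $1$ and $\kappa$. Apply this with $y_n\equiv\sigma^2(1-\eta)(n+1)$ and $\kappa\equiv\sigma^2(k+1)/y_n$. Since $\Ex[(\kappa-1)^2|n]\le K/(n+1)$, the Cauchy--Schwarz inequality gives
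\[
\Ex[\phi(\kappa y_n)\Xi|n]\ge\phi(y_n)\big(\Ex[\Xi|n]-K/\sqrt{n+1}\big).
\]
For $n$ above a threshold depending only on $\eta$, the right side is at least $c\,\phi(y_n)\ge c\,\psi(\sigma^2n)$. Below the threshold, both its absolute value and $\psi(\sigma^2n)$ are at most $K\sigma$. Averaging over $n$ in (\ref{Dk}) proves the lemma. \qd

We also need the known fact that a rate near $Q_0$ forces a large output entropy.

\begin{lemma}\label{epi}
Every $d$-mode ensemble has $J\le Q_0$ and, for all $\vartheta>0$,
\[
H(B^d|X)/d\ge\ln(c/\vartheta)-(Q_0-J)/\vartheta .
\]
\end{lemma}

\pf By linearity we may fix $x$. Removing the phase noise does not decrease $J$ or increase $H(B^d)$, so assume pure loss. Then $dJ\le H(B^d)-H(E^d)$, and the state of $E^d$ is that of $B^d$ attenuated by $\gamma$. With $h\equiv H(B^d)/d$, the quantum entropy power inequality for finite-energy states \cite{EPI} reads $e^{H(E^d)/d}\ge\gamma e^h+1-\gamma$. Therefore
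\[
Q_0-J\ge\ln[1+(1/\gamma-1)e^{-h}]\ge ce^{-h}.
\]
Finally, $ce^{-h}/\vartheta\ge\ln(c/\vartheta)-h$. \qd

\section{Separating dim and bright pulses}

We now measure part of the environment and announce the outcome, an idea also used to bound potential capacities \cite{WY}. Our measurement nearly destroys the entanglement in bright pulses and has little effect on dim ones.

Fix $t\ge4$ and put
\begin{gather*}
T\equiv t/\sigma^2,\qquad j\equiv\lceil\sqrt t\,\rceil,\qquad\xi(t)\equiv(\ln t)/\sqrt t,\\
\sigma_2^2\equiv\sigma^2/j,\qquad\sigma_1^2\equiv\sigma^2-\sigma_2^2\ge\sigma^2/2 .
\end{gather*}
View $\Nc_\sigma$ as dephasing of variance $\sigma_2^2$, then loss, then dephasing of variance $\sigma_1^2$. The first stage has Kraus operators
\[
(2\sigma_2^2/\pi)^{1/4}e^{-\sigma_2^2(\hat n-z)^2},\qquad z\in\mathbb R,
\]
so the environment can learn $z$. Call a mode \emph{dim} if $z\le T$ and \emph{bright} otherwise. Subscripts $\dm$ and $\br$ refer to these two sets of modes, and $1_\dm$, $1_\br$ are their indicators. Let $w\equiv\Pr[z\le T]$.

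The joint measurement of $z$ and $l$ is diagonal in the input Fock basis. Its statistics are thus unchanged if we first measure $n$ on every mode. In that description $z=n+r\sqrt T\zeta$, where $\zeta$ is an independent standard normal variable and $r^2\equiv j/(4t)\le1/(2\sqrt t)$. Chebyshev's inequality gives $\Pr[|z-n|>T/2]\le\sigma^2/\sqrt t$. It follows that
\begin{gather}
w\le\Pr[n\le2T]+1/\sqrt t,\qquad\Ex[n1_\dm]\le2T,\nonumber\\
1-w\le2\sigma^2N\quad\text{if }N\ge1.
\label{w}
\end{gather}

On each bright mode, also measure the phase $\varphi$ of $E$, using the vectors $\sum_ke^{ik\varphi}|k\rangle$ and the measure $d\varphi/2\pi$. The corresponding Kraus operator of the loss is
\begin{equation}
|n\rangle\mapsto e^{-in\varphi}e^{i\varphi\hat n}|\beta_n\rangle,\quad|\beta_n\rangle\equiv\sum_l\sqrt{b_n(l)}|l\rangle .
\label{kraus}
\end{equation}
Let $U$ be the record of all the outcomes $z$ and $\varphi$. Let $B_\br^\circ$ denote the bright outputs before the final dephasing.

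\begin{lemma}\label{bright}
$H(B_\br^\circ|XU)/m\le K\xi(t)$.
\end{lemma}

\pf By subadditivity we may treat one mode at a time. Undo the rotation $e^{i\varphi\hat n}$ in (\ref{kraus}), and average over everything except this mode's outcome $z$. By concavity, the entropy does not decrease. The average over $\varphi$ removes the terms with different $n$ and leaves $\omega_z\equiv\sum_n\Pr(n|z)|\beta_n\rangle\langle\beta_n|$. We must bound $\Ex[1_\br H(\omega_z)]$.

The squared distance $\|\beta_n-\beta_{n+1}\|^2$ is at most
\[
\sum_l\frac{[b_n(l)-b_{n+1}(l)]^2}{b_{n+1}(l)}=\frac1{\gamma(n+1)} .
\]
Linear interpolation therefore gives a $K$-Lipschitz curve $\beta(\cdot)$ on $\mathbb R$ with $\beta(\sqrt n)=\beta_n$. For $z>T$, let $\mathcal H_0$ be the span of $\beta(\sqrt z)$. For $i\ge1$, let $\mathcal H_i$ be the span of the vectors $\beta(\sqrt z+rv)$, where $v$ runs over the multiples of $2^{-i}$ in $[-2^i,2^i]$. These spaces are nested, and $\dim\mathcal H_i\le9^i$. Since $|\sqrt n-\sqrt z|\le r|\zeta|$, the distance from $\beta_n$ to $\mathcal H_i$ is at most $Kr2^{-i}(1+\zeta^2)$.

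Let $L$ be the outcome of measuring $\omega_z$ with the projectors onto $\mathcal H_0,\mathcal H_1\ominus\mathcal H_0,\dots$, and set $L=0$ if $z\le T$. Then $\Pr[L>i]\le Kr^24^{-i}$, so $\Ex L\le Kr^2$. Pinching does not decrease entropy, and hence
\[
\Ex[1_\br H(\omega_z)]\le g(\Ex L)+(\ln9)\,\Ex L\le K\xi(t).
\]
\qd

Given $(x,y,u)$, the dim modes enter $\Nc_{\sigma_1}$ in some state $\rho_{xyu}$. Define
\[
J_\dm\equiv[I(Y;B_\dm|XU)-I(Y;E_\dm F_\dm|XU)]/m,
\]
where $F_\dm$ belongs to the final dephasing. In (\ref{chiJ}), give $U$ to the receiver and restrict the environment to $UE_\dm F_\dm$. The terms $I(Y;U|X)$ cancel. Since $I(Y;B_\br^\circ|B_\dm XU)\le2H(B_\br^\circ|XU)$, we get
\begin{equation}
J\le J_\dm+K\xi(t).
\label{Jd}
\end{equation}

\begin{lemma}\label{tail}
For every $t\ge4$, every ensemble satisfies
\[
J\le\min\{P_*\Pr[\sigma^2n\le2t],\,P(2t/\sigma^2)\}+K\xi(t).
\]
For pure ensembles, the same holds with $Q_*$ and $Q(\cdot)$ in place of $P_*$ and $P(\cdot)$.
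\end{lemma}

\pf Write $mJ_\dm=\Ex I_c(\rho_{xu})-\Ex I_c(\rho_{xyu})$. Let $J_\dm'$ be the same expression with $\Nc_\sigma$ in place of $\Nc_{\sigma_1}$. By Lemma~\ref{cost} and (\ref{w}), this change lowers $\Ex I_c(\rho_{xu})$ by at most $m\,g(2t/\gamma)/j\le mK\xi(t)$. By data processing, it does not raise $\Ex I_c(\rho_{xyu})$. So $J\le J_\dm'+K\xi(t)$.

For fixed $(x,u)$ with $d$ dim modes, the private information is at most $dP_*$. Thus $J_\dm'\le wP_*$. Filling the bright positions with vacuum gives an ensemble with at most $2T$ photons per mode, so also $J_\dm'\le P(2T)$. Now apply (\ref{w}).

For a pure ensemble, the dim inputs and $B_\br^\circ$ are jointly pure given $(x,y,u)$. Hence
\[
-\Ex I_c(\rho_{xyu})\le\Ex H(\rho_{xyu})\le H(B_\br^\circ|XU).
\]
Lemma~\ref{bright} bounds this term, and $\Ex I_c(\rho_{xu})/m\le\min\{wQ_*,Q(2T)\}$ as before. \qd

\begin{lemma}\label{ent}
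Let $\ell(n)\equiv\frac12\ln(1+n)-\ln(1/\sigma)$. Then
\begin{align}
H(B^m|X)/m&\ge\Ex\ell(n)-K,\label{e1}\\
H(B^m|X)/m&\ge\Ex[1_\br\ell(n)]+H(B_\dm|XU)/m-K.\label{e2}
\end{align}
\end{lemma}

\pf For (\ref{e2}), condition on $X$ and on the set $\mathcal S$ of bright modes, and then dephase those modes completely. The entropy rises by the relative entropy between the states before and after. By data processing, this is at most $|\mathcal S|$ times the relative entropy of the wrapped Gaussian phase law to the uniform law. The former has density at most $K/\sigma$. So
\begin{multline*}
H(B^m|X)\ge H(l_\br|X\mathcal S)+H(B_\dm|l_\br X\mathcal S)\\-\Ex|\mathcal S|\ln(K/\sigma),
\end{multline*}
where $l_\br$ lists the bright photon counts. In the first term, condition further on all the $n$ and $z$. The counts become independent binomials, and $H(b_n)\ge-\ln\max_lb_n(l)\ge\frac12\ln(1+n)-K$. The second term is at least
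\[
H(B_\dm|l_\br XU)\ge H(B_\dm|XU)-2H(B_\br^\circ|XU).
\]
Lemma~\ref{bright} now gives (\ref{e2}). Taking $\mathcal S$ to be the set of all modes gives (\ref{e1}). \qd

\section{The converses}

Subadditivity and concavity give $H(B^m)/m\le H(l)$. As in the duality method \cite{LM}, we bound $H(l)$ by $-\Ex\ln p(l)$ for a well-chosen law $p$. For $N\ge1$, the law $p_1(l)\propto(1+l)^{-1/2}e^{-l/N}$ has normalizing sum at most $K\sqrt N$. Because $l\le n$,
\begin{equation}
-\ln p_1(l)-\ell(n)\le\ln(\sqrt N/\sigma)+n/N+K.
\label{p1}
\end{equation}
We write the proofs for $(C,Q)$. The proofs for $(R,P)$ differ only in which case of Lemma~\ref{tail} they use.

\medskip
\noindent\textbf{Proof of Theorem~\ref{cap}.} Let $N\ge\sigma^{-2}$. The law $p_2(l)\propto(1+l)^{-1/2}(1+\sigma^2l)^{-1}$ has normalizing sum at most $K/\sigma$. Using $p=(p_1+p_2)/2$ and (\ref{e1}), we find
\begin{equation}
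\chi\le\ln\sigma^{-2}+\Ex\min\{\Lambda,\ln(1+\sigma^2n)\}+K.
\label{chi}
\end{equation}
The expectation equals $\int_0^\Lambda\Pr[\sigma^2n>e^v-1]\,dv$. For $v\ge3$, Lemma~\ref{tail} bounds the integrand by
\[
1-J/Q_*+K\xi\big((e^v-1)/2\big)/Q_* .
\]
The last term is integrable over $[3,\infty)$, and $J\le Q_*\le Q_0$. This proves (\ref{cap1}).

By (\ref{cap1}) and (\ref{cl}), the excess of $C$ over the time-sharing rate is at most
\[
\ln\sigma^{-2}+\Lambda[Q_*-Q(N)]/Q_*+K/Q_* .
\]
If $\sigma^2N\ge8$, then Lemma~\ref{tail} gives $Q_*-Q(N)\le K\xi(\sigma^2N/2)$. Otherwise $\Lambda\le K$. Either way $\Lambda[Q_*-Q(N)]\le K$, which proves (\ref{cap2}) for $N\ge\sigma^{-2}$. For smaller $N$, it follows from $C\le g(N)$. \qd

The bounds (\ref{chi}), $C(N)\le g(N)$, and (\ref{cl}) also give $|C(N)-\Ccl|\le K$ for $N\ge1$.

\medskip
\noindent\textbf{Converse in Theorem~\ref{curve}.} Fix any $\vartheta\in[\sigma,1/2]$. Separate the pulses with $t=\vartheta^{-4}$, so that $\xi(t)\le K\vartheta$. Put $\Delta\equiv wQ_0-J_\dm$. Apply Lemmas~\ref{deficit} and \ref{epi} to $\Nc_{\sigma_1}$ for each $(x,u)$, multiply by the number of dim modes, and average. Together with (\ref{Jd}), this gives $\Delta\ge0$ and
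\begin{align}
J&\le wQ_0-\Delta+K\vartheta,\label{a1}\\
\Ex[1_\dm\psi(\sigma^2n)]&\le K(\Delta+\vartheta),\label{a2}\\
H(B_\dm|XU)/m&\ge w\ln(1/\vartheta)-\Delta/\vartheta-K.\label{a3}
\end{align}

Let $M\equiv\vartheta/[\sigma^2\ln(1/\vartheta)]$, so that $1\le M\le T$. We claim that
\begin{equation}
\min\{n/M,\ln(T/M)\}\le K\psi(\sigma^2n)/\vartheta .
\label{claim}
\end{equation}
If $\sigma^2n\le\sqrt\vartheta$, then $n/M\le2\psi(\sigma^2n)/\vartheta$. Otherwise $\psi(\sigma^2n)\ge\sqrt\vartheta$, while $\ln(T/M)\le K/\sqrt\vartheta$. This proves the claim.

Let $p_3$ be the equal mixture of the geometric laws with means $N$, $M$, and $T$. For each of these means $\mu$, we have $-\ln p_3(l)\le\ln\mu+n/\mu+K$. If $N\le M$, use $\mu=N$. Otherwise use the better of $M$ and $T$, and apply (\ref{claim}), (\ref{a2}), and (\ref{w}). In both cases,
\[
-\Ex[1_\dm\ln p_3(l)]\le w\ln\min\{N,M\}+K\Delta/\vartheta+K.
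\]
At a cost of $\ln2$, we may bound $H(l)$ using $p_3$ on dim modes and $p_1$ on bright modes. Subtract (\ref{e2}) and insert (\ref{a3}) and (\ref{p1}). For a constant $K_2\ge1/Q_0$, this gives
\[
\chi\le w\,\Cfr(\vartheta)+(1-w)\ln(\sqrt N/\sigma)+K_2\Delta/\vartheta+K.
\]
We may replace $\ln(\sqrt N/\sigma)$ by $\Ccl$. The two are equal if $\sigma^2N\ge1$. Otherwise, by (\ref{w}), the error is at most $\sigma^2N\ln[1/(\sigma^2N)]\le1$. Now (\ref{a1}) and (\ref{W}) yield
\begin{multline}
\chi\le\Ccl-(J/Q_0)W(\vartheta)+K\vartheta W(\vartheta)\\+\Delta\,(K_2/\vartheta-\Lambda/Q_0)+K.
\label{last}
\end{multline}

Choose $\vartheta=\min\{Q_0-Q,K_2Q_0/\Lambda,1/2\}$. Then $\sigma\le\delta\le\vartheta\le K\delta$, so $W(\vartheta)\ge W(\delta)-K$. Also $\vartheta W(\vartheta)\le K$ by (\ref{W}). For an achievable pair, there is an ensemble with $\chi\ge C-1$ and $J\ge Q-\vartheta$. If $\vartheta=K_2Q_0/\Lambda$, the term containing $\Delta$ in (\ref{last}) vanishes. In the other two cases, (\ref{a1}) gives $\Delta\le Q_0-Q+K\vartheta\le K\vartheta$, so that term is at most $K$. Thus $C\le\Ccl-qW(\delta)+K$, which is (\ref{main}). \qd

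\noindent\textbf{Proof of Corollary~\ref{gain}.} For the first claim, divide (\ref{cap2}) by $C(N)$ and use (\ref{cl}). For the second, $C(N)=\min\{2a,1+a\}\ln(1/\sigma)+O(1)$. For each fixed $Q<Q_0$, we have $\Cfr(\delta)\sim\min\{2a,2\}\ln(1/\sigma)$. By Theorem~\ref{curve}, $Q(N)\to Q_0$, and the largest value of $C/C(N)$ at rate $Q$ tends to $1-q+q\min\{1,2/(1+a)\}$. The boundary is nonincreasing in $q$, so letting $q\to1$ gives the limit of $\Gamma$. \qd

\noindent\textbf{Proof of Corollary~\ref{drop}.} For the upper bound, put $s=M=1/[\sigma\sqrt{\ln(1/\sigma)}]$ in (\ref{ach}). The middle inequality is $Q_*\le P_*$.

For the lower bound, take $N=2\sigma^{-6}$. Lemma~\ref{tail} with $t=\sigma^{-4}$ gives $P_*\le P(N)+K\sigma^2\ln(1/\sigma)$, so it suffices to bound $Q_0-P(N)$. Let $\epsilon\equiv\max\{\sigma,Q_0-P(N)\}$. We may assume that $\epsilon\le\sqrt\sigma$. Apply the private version of (\ref{main}) to the achievable pair $(0,Q_0-\epsilon)$. For small $\sigma$, we have $\delta=\epsilon$, $q\ge1/2$, and $(1-q)\Ccl\le K$. Hence $\Cfr(\epsilon)\ge-K$, and so
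\[
\epsilon^2\ge c\,\sigma^2\ln(1/\epsilon)\ge(c/2)\,\sigma^2\ln(1/\sigma).
\]
For small $\sigma$ this forces $\epsilon>\sigma$, and therefore $\epsilon=Q_0-P(N)$. \qd

\end{document}
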